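# Discrete Approximations to Continuous Shortest-Path: Optimal Graph Size and Farey Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small a graph with straight edges can be if it is designed for a given anisotropic cost in $\mathbb R^n$ and must approximate every shortest path within $\epsilon$. Most results concern *regular* costs, which are smooth and strongly convex and whose shortest paths avoid the boundary of the domain. For every regular cost whose geodesics are not all straight, we show that the least number of edges has order exactly $\epsilon^{-(n-1/2)}$.

For such costs, honeycomb sampling uses order $\epsilon^{-(n-1/2)}$ nodes and no lattice can use fewer. We introduce "Farey sampling," which lowers this exponent for every regular cost. We also prove that, unless the geodesics are all straight, no sampling can go below $\epsilon^{-(3n-1)/4}$ nodes. Farey sampling attains this bound for projectively flat costs when $n\le6$.

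Smoothness is essential to the gain. Over isotropic costs with fixed bounds on the cost and its gradient, the honeycomb is worst-case optimal up to a logarithmic factor, even against samplings that know the cost.

## 1 Introduction

Consider an open set $\Omega\subset\mathbb R^n$, $n\ge2$, a compact region $\mathcal R\subset\Omega$ with nonempty interior, and a cost-weighting $\ell:\Omega\times\mathcal V\to[0,\infty)$, where $\mathcal V$ is the unit sphere. With $F(x,v):=\|v\|\,\ell(x,v/\|v\|)$, the cost of a Lipschitz path $\rho$ in $\Omega$ is
$$J[\rho]:=\int F(\rho(t),\dot\rho(t))\,dt .$$
We denote by $d(a,b)$ the infimum of $J$ over paths from $a$ to $b$.

Kim and Hespanha [11] approximate shortest paths by polygons through a finite sample $\mathcal X$. They showed that some finite sample makes the cost penalty arbitrarily small, proposed a "honeycomb" sampling adapted to $\ell$, and left open the derivation of non-conservative bounds for this and other samplings. Behind this lies the question of what the best possible discretization of a given cost is.

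Let $(\mathcal X,\mathcal E)$ be a finite directed graph with nodes in $\Omega$. A *graph path* from $a$ to $b$ is a polygon $a,x_1,\dots,x_k,b$ in $\Omega$, $k\ge0$, with $x_j\in\mathcal X$ and $(x_j,x_{j+1})\in\mathcal E$. The graph is *$\epsilon$-accurate* if any $a,b\in\mathcal R$ are joined by a graph path of cost at most $d(a,b)+\epsilon$.

**Problem 1 (Optimal discretization).** Given $\ell$, find the least number of nodes $N_\epsilon$ and the least number of edges $E_\epsilon$ of an $\epsilon$-accurate graph. □

The graph may depend on $\ell$ in any way, but not on the endpoints. We call $\ell$ *regular* if

1. $\ell$ is positive and $C^\infty$;
2. $\nabla_v^2F(x,v)$ is positive definite on $v^\perp$; and
3. any two points of $\mathcal R$ are joined by a shortest path, and all these paths lie in a compact set $\mathcal K\subset\Omega$.

Given the first two conditions, the third holds when $\Omega=\mathbb R^n$ and $\inf\ell>0$. Shortest paths of a regular cost have bounded length. They are geodesics, i.e., at unit speed they solve a smooth equation $\ddot\gamma=G(\gamma,\dot\gamma)$. A regular cost is

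- *curved* if $G(x_0,v_0)\ne0$ for some $x_0$ interior to $\mathcal R$ and some $v_0\in\mathcal V$;
- *Riemannian* if $F^2$ is quadratic in $v$, as it is for isotropic costs;
- *projectively flat* if each point of $\mathcal K$ has smooth local coordinates in which geodesics trace straight lines.

Examples of the last class are travel time when speed is affine in position, distance on the sphere in a smooth map projection, and any smooth strongly convex norm written in curvilinear coordinates.

Table 1 summarizes the results for regular curved costs. The edge count is settled for all of them, in every dimension. The node count is settled for projectively flat costs with $n\le6$. For the remaining costs we obtain a power saving over the honeycomb, but not the exact exponent.

**Table 1:** Exponents of $1/\epsilon$ for regular curved costs. The Farey rows assume $n\le6$.

| | general $n$ | $n=2$ | $n=3$ |
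|---|---|---|---|
| Edges, honeycomb | $(3n-2)/2$ | $2$ | $7/2$ |
| **Edges, optimal** | $n-1/2$ | $3/2$ | $5/2$ |
| Nodes, honeycomb; lower bound for lattices | $n-1/2$ | $3/2$ | $5/2$ |
| Nodes, Farey, any regular cost | $(19n-9)/20$ | $29/20$ | $12/5$ |
| Nodes, Farey, Riemannian | $(7n-3)/8$ if $n\ge3$ | $4/3$ | $9/4$ |
| **Nodes, Farey, projectively flat** | $(3n-1)/4$ | $5/4$ | $2$ |
| **Nodes, lower bound for every sampling** | $(3n-1)/4$ | $5/4$ | $2$ |

The edge bound and the lower bounds are proved in Section 3, and Farey sampling is introduced in Section 4. Section 5 applies the results to minimum-risk planning and shows that the gain in nodes disappears under a gradient bound alone.

Throughout, $m:=n-1$, and $\epsilon$ and $\delta$ are sufficiently small. The positive constants $c,C$ may depend on the dimension and on the fixed data of a statement, but not on $\epsilon$ or $\delta$.

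## 2 Related work

The rates known to us for smooth costs are stated in terms of the density of the sample. Borndörfer, Danecker and Weiser [6] proved, for planar flight planning, that edges of length $l$ and node spacing of order $l^2$ give a penalty $O(l^2)$. Arias-Castro and Le Gouic [2] obtained bounds of this type for Euclidean length on a domain, and Taupin [16] for isotropic Lipschitz costs. These analyses require order $\epsilon^{-n}$ nodes. Taupin also obtained a lower bound with exponent $n-1/2$ for the different problem of estimating distances from random samples.

In motion planning, grids, nets and lattices have been analyzed for Euclidean length and paths with a given clearance [10, 17, 14]. For piecewise constant weights on a polyhedral surface, Aleksandrov, Maheshwari and Sack [1] gave an efficient placement of Steiner points. Burago and Ivanov [7] approximate the Euclidean plane by a graph with bounded additive error. In these settings shortest paths are either straight between finitely many interfaces or are not used to design the sample.

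We borrow two ideas from the theory of Euclidean Steiner spanners. One is the geometric refinement of a network toward the endpoints of a path, as in shallow-light trees [15]. The other is that most edges of a nearly shortest path have nearly the correct direction [12, 5]. Bhore et al. [4] combine the latter with a division into windows and with incidence estimates to bound noncrossing spanners.

Lines that join two parallel grids meet in few points at rational abscissae. This is a standard construction in incidence geometry; see Wolff [19], and Guth, Solomon and Wang [8] for incidences of well-spaced lines. What we add is its use for curved geodesics, which requires filling the large gaps of the Farey sequence, reaching arbitrary endpoints, and passing between charts. Mirebeau [13] uses related arithmetic to select stencils on a fixed grid, whereas here it selects the nodes.

## 3 Discretization

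The first result needs no convexity. As in [11], graph paths are compared with paths of bounded curvature.

**Theorem 1.** *Let $\ell$ be $C^2$, let $\mathcal K\subset\Omega$ be compact, and let $A,T>0$. There is a graph with at most $C\epsilon^{-(n-1/2)}$ nodes and edges with the following property. For every unit-speed $C^2$ path $\gamma$ in $\mathcal K$ with length at most $T$ and $\|\ddot\gamma\|\le A$, some graph path with the same endpoints costs at most $J[\gamma]+\epsilon$. In particular, $E_\epsilon\le C\epsilon^{-(n-1/2)}$ for every regular cost.*

**Theorem 2.** *If $\ell$ is regular and curved, then*
$$E_\epsilon\ge c\,\epsilon^{-(n-1/2)},\qquad N_\epsilon\ge c\,\epsilon^{-(3n-1)/4}.$$
*If the nodes of an $\epsilon$-accurate graph are the points of a translated lattice in a set containing $\mathcal R$, then there are at least $c\,\epsilon^{-(n-1/2)}$ of them, with $c$ independent of the lattice.*

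Three technical results are needed. They are proved in the Appendix.

**Lemma 1.** *Let $\ell$ be $C^2$. Let $\gamma$ be a $C^2$ path in a fixed compact subset of $\Omega$, with speed between fixed positive constants and with bounded $\ddot\gamma$.*

*(a) There is a linear functional $J'$ such that, for Lipschitz $e$ with $\|e\|_\infty+\|\dot e\|_\infty$ small,*
$$J[\gamma+e]\le J[\gamma]+J'[e]+C\int(\|e\|^2+\|\dot e\|^2).$$
*If $\gamma$ is a geodesic and $e$ vanishes at both ends, then $J'[e]=0$.*

*(b) Replacing an arc of small parameter length $s$ by its chord adds at most $Cs^3$ to the cost.*

*(c) If $\ell$ is regular, the segment between nearby points $a,b$ of the compact set costs at most $d(a,b)+C\|a-b\|^3$.*

Let $L_j:=2^{-(2n+1)j}L_0$. The intervals $[iL_j,(i+1)L_j]$, $i\in\mathbb Z$, are the *grid intervals of level $j$*.

**Lemma 2.** *Fix $j^*\ge0$. Any interval with length between $4L_{j^*}$ and $T$ can be partitioned into two end pieces and a nonempty run of grid intervals of levels at most $j^*$. The end pieces have lengths in $[L_{j^*},2L_{j^*}]$ and are assigned level $j^*$. Adjacent pieces differ in level by at most one, and each level occurs at most $C=C(n,T/L_0)$ times.*

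**Lemma 3.** *Let $\ell$ be regular and curved. There are $r>0$ and unit-speed geodesics $\gamma_\omega:[-r,2r]\to\mathcal R$, indexed by a closed cube in $\mathbb R^{2m}$, with the following properties.*

*(a) The map $(\omega,s)\mapsto(\gamma_\omega(s),\dot\gamma_\omega(s))$ is bi-Lipschitz. The curves lie in the interior of $\mathcal R$, their tangents are within $1/10$ of a fixed $v_0\in\mathcal V$, and each $\Gamma_\omega:=\gamma_\omega|_{[0,r]}$ is a shortest path.*

*(b) Fix $B>0$. If a unit-speed polygon $\rho$ has the endpoints of $\Gamma_\omega$ and $J[\rho]\le J[\Gamma_\omega]+B\delta^2$, then its length is $r+O(\delta)$ and $\|\rho-\gamma_\omega\|_\infty\le C\delta$.*

*(c) There is a constant $K=K(B)$ for which the following holds. Divide $[r/4,3r/4]$ into equal windows of length between $K\delta$ and $2K\delta$. For any $\rho$ as in (b), at least half of the windows $I$ are* good*: they satisfy $\int_I\|\dot\rho-\dot\gamma_\omega\|^2\le C\delta^3$, and they contain a whole segment of $\rho$ whose direction is within $C\delta$ of $\dot\gamma_\omega$ throughout $I$.*

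Lemma 1 gives the honeycomb rates in Table 1, which serve as our baseline. The *cubic honeycomb* consists of the points, in a bounded set, with one coordinate in $\delta\mathbb Z$ and the others in $\delta^2\mathbb Z$. It has $O(\delta^{-(2n-1)})$ nodes and $O(\delta^{-(3n-2)})$ pairs at distance $O(\delta)$. Along a shortest path $\gamma$, choose wall crossings at intervals of order $\delta$ and round them to nodes. The resulting polygon is $\gamma+e$, where $e$ vanishes at both ends and
$$\|e\|_\infty\le C\delta^2,\qquad\|\dot e\|_\infty\le C\delta. \tag{1}$$
For a regular cost its penalty is therefore $O(\delta^2)$.

*Proof of Theorem 1.* Let $L_0:=\min\{1,1/A\}$, $\delta_j:=2^{nj}\delta$ and $h_j:=\delta_jL_j$. Let $j^*$ be the last index with $\delta_j\le L_j$. Then $L_{j^*}\le C\delta_{j^*}$, both tend to zero with $\delta$, and
$$\delta_j^2L_j=2^{-j}L_0\delta^2. \tag{2}$$
Fix a compact neighborhood $\mathcal K'\subset\Omega$ of $\mathcal K$. The *walls* of level $j$ are the hyperplanes on which some coordinate is a multiple of $L_j/(8n)$. For $j\le j^*$, let $P_j$ be the set of points of $\mathcal K'$ on such a wall whose remaining coordinates lie in $h_j\mathbb Z$. Put $P_{j^*+1}:=\emptyset$.

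For each $j\le j^*$ and each ordered pair $a,a'\in P_j\cup P_{j+1}$, consider the $C^2$ paths from $a$ to $a'$ in $\mathcal K'$ with parameter length at most $2L_j$, speed in $[1/2,2]$, and second derivative bounded by $A$. If there are any, select one whose cost is within $\delta_j^2L_j$ of the infimum. Inscribe in it a polygon with at most $3L_j/\delta_j$ parameter steps, each at most $\delta_j$, and add this polygon to the graph. By Lemma 1(b), its cost is within $C\delta_j^2L_j$ of the infimum.

There are at most $CL_j^{-1}h_j^{-m}$ choices of $a$. Since $\|a-a'\|\le4L_j$, each allows at most $C\delta_j^{-m}$ choices of $a'$. Level $j$ thus contributes at most
$$CL_j^{-1}h_j^{-m}\delta_j^{-m}\frac{L_j}{\delta_j}=CL_j^{-m}\delta_j^{-(2n-1)}\le C\,2^{-j}\delta^{-(2n-1)}$$
edges. The graph has $O(\delta^{-(2n-1)})$ edges, and at most twice as many nodes.

Now take $\gamma$ as in the statement. If it is shorter than $4L_{j^*}$, its chord has penalty at most $CL_{j^*}^3\le C\delta^2$. Otherwise, partition its parameter interval by Lemma 2, and give each breakpoint the larger of the levels of its two pieces. An arc of length $L_j/4$ has a chord of length at least $L_j/8$, so it meets a wall of level $j$. We can therefore advance each breakpoint of level $j$ by at most $L_j/4$ to a time $s_i$ at which $\gamma$ lies on such a wall. Each piece changes in length by at most a quarter.

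Let $e$ be affine between breakpoints and zero at both ends, with $e(s_i)=a_i-\gamma(s_i)$. Here $a_i\in P_j$ is a corner of the mesh cube of the wall that contains $\gamma(s_i)$. By linearity, $J'[e]=\sum_i\langle\xi_i,a_i-\gamma(s_i)\rangle$ for vectors $\xi_i$ that do not depend on the corners chosen. Since $\gamma(s_i)$ is a convex combination of the corners, we can choose $a_i$ so that every term is nonpositive.

On a piece of level $j$ we have $\|e\|+\|\dot e\|\le C\delta_j$. Lemma 1(a) and (2) then give $J[\gamma+e]\le J[\gamma]+C\delta^2$.

Each interior piece of $\gamma+e$ belongs to the class considered above for its endpoints. Replace it by the corresponding polygon, and replace the two end pieces by chords. By (2), this adds at most $C\delta^2$. Taking $\delta=c\sqrt\epsilon$ finishes the proof. ∎

*Proof of Theorem 2.* Let $\delta:=\sqrt\epsilon$ and let $\omega$ range over a grid of mesh $\delta$ in the cube of Lemma 3. For each $\omega$, take an $\epsilon$-optimal graph path between the endpoints of $\Gamma_\omega$. Call $(\omega,I)$ a *witness* if $I$ is a good window for this path. There are at least $c\delta^{-2m-1}$ witnesses.

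To each witness attach the segment given by Lemma 3(c). This segment is neither first nor last in its path, so it is an edge of the graph. Its length is at most $2K\delta$.

Partition $\mathbb R^n$ into cubes $Q$ of side $\delta$. The starting point and direction of the segment are within $C\delta$ of $(\gamma_\omega(s),\dot\gamma_\omega(s))$ for $s\in I$. By Lemma 3(a),

> (∗) only $O(1)$ witnesses have a segment that starts in a given cube $Q$ and has direction in a given cap of radius $\delta$.

In particular, each edge serves $O(1)$ witnesses, and so $|\mathcal E|\ge c\delta^{-(2n-1)}$.

Let $w_Q$ be the number of witnesses whose segment starts in $Q$, and let $n_Q$ be the number of nodes within $2K\delta$ of $Q$. Covering $\mathcal V$ by caps gives $w_Q\le C\delta^{-m}$. Since an edge is determined by two nodes, we also have $w_Q\le Cn_Q^2$. The geometric mean of these bounds is $w_Q\le C\delta^{-m/2}n_Q$. As $\sum_Qn_Q\le C|\mathcal X|$,
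$$|\mathcal X|\ge c\,\delta^{m/2-2m-1}=c\,\epsilon^{-(3n-1)/4}.$$

Finally, suppose the nodes come from a lattice. By (∗), the segments starting in $Q$ represent at least $cw_Q$ distinct lattice vectors. Adding these vectors to one of the starting points produces as many distinct nodes within $2K\delta$ of $Q$. Hence $w_Q\le Cn_Q$, and $|\mathcal X|\ge c\delta^{-(2n-1)}$. ∎

## 4 Non-uniform sampling

The preceding proof shows what an economical sample must look like. A cube of side $\delta$ must carry $\delta^{-m}$ edge directions. A lattice spends one node per direction, but $\delta^{-m/2}$ nodes could suffice if most nearby pairs formed useful edges. These edges must also line up into long paths. Rational points have both properties.

**Theorem 3.** *Let $\ell$ be regular and put $g:=\min\{(n-1)/2,\,(n+2)/3\}$. Then $N_\epsilon\le C\epsilon^{-(n-1/2)+\sigma}$, where*

1. *$\sigma=g/2$ if $\ell$ is projectively flat;*
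2. *$\sigma=g/4$ if $\ell$ is Riemannian, and $\sigma=1/6$ if in addition $n=2$;*
3. *$\sigma=(3g-n+1)/10$ in general.*

*For $n\ge7$, each $\sigma$ is to be replaced by any smaller number.*

The general saving is $(n-1)/20$ for $n\le6$ and is arbitrarily close to $3/10$ for $n\ge7$, so it is positive in every dimension. Together with Theorem 2, this gives the following.

**Corollary 1.** *If $2\le n\le6$ and $\ell$ is regular, curved and projectively flat, then*
$$c\,\epsilon^{-(3n-1)/4}\le N_\epsilon\le C\epsilon^{-(3n-1)/4}.$$

Put $\mu:=n-g=(n+1)/2$ if $n\le6$. If $n\ge7$, fix any $\mu>n-g=2m/3$. In both cases $\mu\ge(n+1)/2$. The construction rests on two lemmas, proved in the Appendix.

**Lemma 4.** *For every $k\ge1$ there is a finite set $\mathcal T_k\subset[0,1]$ of reduced fractions $p/q$, containing $0$ and $1$, such that*
$$\sum_{p/q\in\mathcal T_k}q^m\le Ck^\mu,\qquad\sum\Delta^3\le Ck^{-2},$$
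*where $\Delta$ ranges over the gaps between consecutive elements.*

The Farey sequence alone does not satisfy the second bound, because its gaps next to fractions of small denominator are too long. The price of filling them is what changes the exponent at $n=7$.

**Lemma 5.** *Let $\ell$ be regular, and choose $(R,\theta)$ as follows:*

| cost | $R$ | $\theta$ |
|---|---|---|
| projectively flat | a small constant | $1$ |
| Riemannian | $\delta^{1/2}$, or $\delta^{1/3}$ if $n=2$ | $1$ |
| general | $\delta^{2/5}$ | $\delta^{1/5}$ |

*There are $O(R^{-n}\theta^{-2m})$ charts $\Phi$ from a fixed ball about the origin of $\mathbb R\times\mathbb R^m$ into a fixed compact subset of $\Omega$, with $\Phi$ and $\Phi^{-1}$ uniformly bounded in $C^2$, that have the following property. Every geodesic arc in $\mathcal K$ of length at most $R$ has the form $t\mapsto\Phi(t,y(t))$ for one of the charts, with*
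$$|t|\le C_*R,\quad\|y\|\le C_*\theta R,\quad\|y'\|\le C_*\theta,\quad\|y''\|\le C_*\delta/R .$$
*The constant $C_*\ge1$ and the ball do not depend on $R$.*

**Algorithm 1 (Farey sampling).**

1. Take the charts of Lemma 5. In each, introduce coordinates $(\tau,u)$ by
$$t=C_*R(2\tau-1),\qquad y=4C_*^3\,\delta R\,u .$$
2. Put $k:=R/\delta$, $W:=\theta/\delta$, and
$$L_j:=2^{-(2n+1)j},\qquad h_j:=2^{-(n+1)j},\qquad k_j:=2^{-(3n+1)j}k .$$
Let $j^*$ be the last index with $k_j\ge1$.
3. For each $j\le j^*$, each grid interval $[\tau_0,\tau_0+L_j]\subset[0,1]$ of level $j$, and each $p/q\in\mathcal T_{k_j}$, sample the points
$$\Big(\tau_0+\frac pqL_j,\ u\Big),\qquad u\in\frac{h_j}{q}\mathbb Z^m,\quad\|u\|\le W+\sqrt m .$$
4. Let $\mathcal X$ be the union of the images of these points under the charts. Allow as an edge every segment between nodes that lies in $\Omega$.

As in a honeycomb, the nodes lie on walls. Here the walls sit at rational positions, and the mesh of each wall is set by the denominator of its position.

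*Proof of Theorem 3.* We first count the nodes. By Lemma 4, level $j$ of one chart contributes at most
$$CL_j^{-1}(W/h_j)^mk_j^\mu=CW^mk^\mu\,2^{j(n^2+2n-(3n+1)\mu)}\le CW^mk^\mu\,2^{-j(n^2+1)/2}$$
points. Summing over levels and charts,
$$|\mathcal X|\le CR^{-n}\theta^{-2m}W^mk^\mu=C\,\delta^{-(2n-1)}\,\theta^{-m}k^{-(n-\mu)}. \tag{3}$$
With $\delta=c\sqrt\epsilon$, the choices of $(R,\theta)$ in Lemma 5 give the stated exponents. It remains to show that the penalty is $O(\delta^2)$.

Consider a geodesic arc in $\mathcal K$ of length at most $R$. In the rescaled coordinates of a suitable chart, it is the graph of a function $u$ on a subinterval of $[0,1]$, with $\|u\|\le W$ and $\|u''\|\le1$. We construct a piecewise affine function $\tilde u$ with the same end values, and a subdivision into *steps* whose interior division points are samples.

If the interval is shorter than $4L_{j^*}$, let $\tilde u$ be the chord, with a single step. Otherwise apply Lemma 2. At each breakpoint, round $u$ to $h_j\mathbb Z^m$, where $j$ is the smaller of the two adjacent levels, and interpolate affinely.

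The lattices $h_j\mathbb Z^m$ are nested. On a grid interval $[\tau_0,\tau_0+L_j]$ of the partition, $\tilde u$ therefore has end values $h_jz_0$ and $h_jz_1$ with $z_0,z_1\in\mathbb Z^m$. Consequently
$$\tilde u\Big(\tau_0+\frac pqL_j\Big)=\frac{h_j}{q}\big((q-p)z_0+pz_1\big)\in\frac{h_j}{q}\mathbb Z^m .$$
So the graph of $\tilde u$ passes exactly through a sample for every $p/q\in\mathcal T_{k_j}$. We use these as division points. Each end piece is a single step.

On a piece of level $j$ we have $\|\tilde u'-u'\|\le C(L_j+h_j/L_j)\le C2^{nj}$. The cubes of its steps sum to at most $CL_j^3k_j^{-2}=C2^{-j}k^{-2}$. This includes the end pieces and the short case, because $k_{j^*}\le C$. Summing over the pieces,
$$\int\|\tilde u'-u'\|^2d\tau\le C,\qquad\|\tilde u'-u'\|_\infty\le Ck^{1/3},\qquad\sum(\text{step})^3\le Ck^{-2}. \tag{4}$$

Return to the coordinates $(t,y)$ and put $e(t):=\Phi(t,\tilde y(t))-\Phi(t,y(t))$. It vanishes at both ends. By (4) and the bounds on $\Phi$,
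$$\|e\|_\infty\le C\delta R,\qquad\|\dot e\|_\infty\le C\delta^{2/3},\qquad\int\|\dot e\|^2dt\le C\delta^2R .$$
By Lemma 1(a), the curve $\Phi(t,\tilde y(t))$ costs at most $C\delta^2R$ more than the arc. The cubes of the lengths of its steps sum to at most $CR^3k^{-2}=C\delta^2R$.

Now cut a shortest path from $a$ to $b$ into the least possible number of equal arcs of length at most $R$. There are $O(1/R)$ of them. Modify each as above and concatenate. We obtain a curve of cost at most $d(a,b)+C\delta^2$, whose cubed step lengths sum to at most $C\delta^2$.

If there are several arcs, each has length at least $R/2$ and so contains samples. Join $a$, the successive samples, and $b$ by segments, skipping the junctions between arcs. Each segment spans at most two steps. By Lemma 1(c), this adds at most $C\delta^2$ to the cost. ∎

## 5 Minimum-risk path planning

### 5.1 Smooth risk densities

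In the risk model of [11], a vehicle flying along $\rho\subset\mathbb R^3$ survives with probability $e^{-J[\rho]}$. A penalty $\epsilon$ therefore multiplies the survival probability by at least $e^{-\epsilon}$.

Theorem 1 applies to every $C^2$ risk density, including nonconvex ones and ones that vanish outside the range of the threats. It gives a graph with $O(\epsilon^{-5/2})$ edges that competes with all routes of bounded length and curvature in a compact region. The fully connected cells of the cubic honeycomb have order $\epsilon^{-7/2}$ edges.

If the density is regular, Theorem 3 reduces the number of waypoints to $O(\epsilon^{-12/5})$, or to $O(\epsilon^{-9/4})$ if it is also isotropic. Densities derived from radar cross sections need not be regular.

### 5.2 Rough risk densities

The constants in Theorem 3 depend on higher derivatives of $\ell$, whereas the analysis in [11] uses only gradients. The next result shows that this dependence cannot be removed. Let $\Omega=\mathbb R^n$, and let $\mathcal L$ be the class of smooth isotropic costs with $1\le\ell\le3$ and $\|\nabla\ell\|\le2$.

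**Theorem 4.** *There are constants depending only on $n$ and $\mathcal R$ such that*
$$\frac{c\,\epsilon^{-(n-1/2)}}{(\log1/\epsilon)^{2n-1}}\le\sup_{\ell\in\mathcal L}N_\epsilon(\ell)\le C\epsilon^{-(n-1/2)} .$$
*The upper bound is achieved by a single cubic honeycomb.*

*Proof.* Shortest paths $\gamma$ for $\ell\in\mathcal L$ have bounded length and curvature at most $\|\nabla\ell\|/\ell\le2$. For the honeycomb polygon, (1) gives
$$\ell(\gamma+e)\|\dot\gamma+\dot e\|\le\ell(\gamma)+\langle\ell(\gamma)\dot\gamma,\dot e\rangle+C\delta^2 .$$
Integration by parts shows that the middle term contributes $O(\delta^2)$. This proves the upper bound.

For the lower bound we dig many narrow valleys that can share few nodes. Apply Lemma 3 to the regular curved cost $\ell_0(x):=2+\frac12\sin x_2$, whose functional we denote by $J_0$. The constant $K$ is that of the lemma for $B:=3r+2$.

Let $\lambda:=M\delta\log(1/\delta)$, with $M$ a large constant. In the parameter cube, place at least $c\lambda^{-2m}$ cubes of side $\lambda$ at mutual distances at least $\lambda$. Pick $\omega_i$ independently and uniformly in the $i$th cube, and write $\gamma_i,\Gamma_i$ for the corresponding curves.

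Say that $j$ is *distant* from $(x,v)$ if $(\gamma_j,\dot\gamma_j)$ stays at distance at least $c_1\lambda$ from $(x,v)$. By Lemma 3(a), we can fix $c_1$ so that every $j\ne i$ is distant from all pairs within $O(\delta)$ of the curve $(\gamma_i,\dot\gamma_i)$.

We claim that, for any constant $D$ and all large $M$, the following hold with positive probability.

- **(P1)** Each point is within $D\delta^2$ of at most $C\log(1/\delta)$ of the $\Gamma_j$.
- **(P2)** Let $x\in\mathcal R$ and let $v\in\mathcal V$ be within $1/5$ of $v_0$. The times $t\in[0,2K\delta]$ at which $x+tv$ is within $D\delta^2$ of some $\Gamma_j$ with $j$ distant from $(x,v)$ have measure less than $K\delta/4$.

After increasing $D$ by $2$ and halving $c_1$, it suffices to check these on a $\delta^2$-net of pairs $(x,v)$, which has $O(\delta^{-4n})$ elements.

Cover $\mathcal V$ by caps of radius $\delta^2$. By Lemma 3(a), the parameters $\omega$ for which $\Gamma_\omega$ passes within $D\delta^2$ of a given point lie in $O(\delta^{-2m})$ balls of radius $O(\delta^2)$. They have volume $O(\delta^{2m})$. The expected number of such $\Gamma_j$ is therefore $O((\delta/\lambda)^{2m})=o(1)$.

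We use Chernoff's bound in the following form: a sum of independent variables in $[0,b]$ with mean at most $a/6$ is at least $a$ with probability at most $2^{-a/b}$. With $b=1$ and $a=C\log(1/\delta)$, a union bound gives (P1).

In (P2), the contributions of the different $j$ are independent and have total mean $o(\delta)$. Wherever a distant curve approaches the segment, it makes an angle at least $c\lambda$ with it. Over a length $O(\delta)$ the curve departs from its tangent by $O(\delta^2)$, so it contributes at most $b=C\delta^2/\lambda$. With $a=K\delta/4$ we have $a/b\ge cM\log(1/\delta)$, and a union bound gives (P2). This proves the claim.

Fix an outcome satisfying (P1) and (P2), with $D$ large. Let $\phi$ be a mollification, at radius $\delta^3$, of
$$x\mapsto\max_i\big(\delta^2-\operatorname{dist}(x,\Gamma_i)\big)_+ .$$
Then $\ell:=\ell_0-\phi\in\mathcal L$ and $0\le\phi\le\delta^2$. Moreover $\phi\ge\delta^2-\delta^3$ on each $\Gamma_i$, and $\phi=0$ at distance more than $2\delta^2$ from all of them.

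Put $\epsilon:=r\delta^2/100$. Let $\rho$ be an $\epsilon$-optimal graph path for $\ell$, at unit speed, between the endpoints of $\Gamma_i$. Comparing it with $\Gamma_i$,
$$J_0[\rho]-\int\phi(\rho)\le J_0[\Gamma_i]-r(\delta^2-\delta^3)+\epsilon. \tag{5}$$
Since $1\le\ell\le3$, the length of $\rho$ is at most $3r+1$. Thus $J_0[\rho]\le J_0[\Gamma_i]+B\delta^2$, and Lemma 3 applies.

We also have $J_0[\rho]\ge J_0[\Gamma_i]$, and $\rho$ has length $r+O(\delta)$. Hence (5) shows that $\phi(\rho)$ vanishes on a set of measure at most $r/50$. The good windows have total length at least $r/4$. So in at least $c/\delta$ good windows, $\phi(\rho)>0$ for at least half of the time.

Take such a window, starting at $s_0$, and put $x:=\rho(s_0)$ and $v:=\dot\gamma_i(s_0)$. By Lemma 3(c) and the Cauchy–Schwarz inequality, $\rho(s_0+t)=x+tv+O(\delta^2)$ on the window. Every $j\ne i$ is distant from $(x,v)$. By (P2), the other valleys cannot account for half of the window, so $\rho$ comes within $2\delta^2$ of $\Gamma_i$ in it.

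The tangent of $\Gamma_i$ nearby is $v+O(\delta)$. Therefore $\rho$ stays within $D\delta^2$ of $\Gamma_i$ throughout the window, which contains a node. By Lemma 3(b), a node can occur in only $O(1)$ windows of $\rho$. Thus each $\Gamma_i$ has at least $c/\delta$ nodes within distance $D\delta^2$. By (P1),
$$|\mathcal X|\ge\frac{c\,\lambda^{-2m}}{\delta\log(1/\delta)}\ge\frac{c\,\delta^{-(2n-1)}}{(\log1/\delta)^{2n-1}} .\qquad∎$$

## 6 Conclusion

For every regular curved cost, the smallest $\epsilon$-accurate graph has order $\epsilon^{-(n-1/2)}$ edges. The same exponent governs the nodes of the honeycomb, and it is worst-case optimal for isotropic costs under a gradient bound. For each fixed regular cost, however, Farey sampling achieves a smaller node exponent. For curved projectively flat costs in dimensions up to six it achieves the optimal one, $(3n-1)/4$.

The exact node exponent remains open for costs that are not projectively flat, and for projectively flat costs when $n\ge8$. When $n=7$ our bounds for the latter differ by an arbitrarily small power. The results concern the size of the graph and not the time needed to build it, and we have not estimated the constants.

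## Appendix

We use the following standard fact for regular costs [3, 18]. Each point has a neighborhood in which any two points are joined by a unique shortest path. This path is a geodesic, and it depends smoothly on the endpoints when they are distinct. Sufficiently short geodesics are shortest paths.

*Proof of Lemma 1.* Part (a) is Taylor's formula, with
$$J'[e]=\int\langle\nabla_xF,e\rangle+\langle\nabla_vF,\dot e\rangle .$$
If $e$ vanishes at both ends, then $J'[e]=\int\langle\nabla_xF-\frac d{dt}\nabla_vF,e\rangle$. This is zero for a geodesic, and at most $C\int\|e\|$ in general.

The chord in (b) is $\gamma+e$ with $\|e\|\le Cs^2$ and $\|\dot e\|\le Cs$, which gives the bound. For (c), apply (b) to the shortest path from $a$ to $b$. It has bounded curvature and length $O(\|a-b\|)$. ∎

*Proof of Lemma 2.* Let $U_j$ be the union of the level-$j$ grid intervals that lie in the given interval at distance at least $L_j$ from its ends. It is nonempty if the given interval has length at least $4L_j$. When nonempty, it is an interval whose ends are at distance between $L_j$ and $2L_j$ from the corresponding given ends.

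Put $\beta:=2^{2n+1}$. If $U_j\ne\emptyset$, then $U_{j+1}\setminus U_j$ consists of two nonempty runs, each of at most $2\beta$ intervals of level $j+1$. The first nonempty $U_j$ consists of at most $\max\{4\beta,T/L_0\}$ intervals. Use these intervals, the successive runs up to level $j^*$, and the two remaining end pieces. ∎

*Proof of Lemma 3.* Choose orthonormal coordinates with $x_0=0$ and $v_0=e_1$, where $G_0:=G(x_0,v_0)\ne0$. For small $\omega=(y,w)\in\mathbb R^m\times\mathbb R^m$, let $\gamma_\omega$ start at $(0,y)$ in the direction of $(1,w)$. These initial conditions are transverse to the geodesic flow. Hence (a) holds if $r$ and the cube are small. We may also assume that $\|\ddot\gamma_\omega-G_0\|\le\|G_0\|/2$.

For (b), fix a small $r_1$ and take $r$ and the cube much smaller. Extend $\gamma_\omega$ backward to $p:=\gamma_\omega(-r_1)$. On the ball of radius $r_1/4$ about $0$, the function $\psi:=d(p,\cdot)$ is smooth. So is the unit tangent field $V$ of the shortest paths from $p$, and the first variation formula gives $\nabla\psi=\nabla_vF(x,V(x))$. By strong convexity and compactness,
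$$F(x,v)-\langle\nabla\psi(x),v\rangle\ge c\|v-V(x)\|^2,\qquad v\in\mathcal V,$$
and the left side vanishes for $v=V(x)$.

The polygon $\rho$ stays in this ball and has length $O(r)$, since otherwise it would cost too much. Integrating along it gives $\int\|\dot\rho-V(\rho)\|^2\le C\delta^2$. The geodesic $\gamma_\omega$, extended forward as needed, is an integral curve of $V$. Gronwall's inequality yields $\|\rho-\gamma_\omega\|_\infty\le C\delta$, and hence
$$\int\|\dot\rho-\dot\gamma_\omega\|^2\le C_0\delta^2 .$$
As $\rho$ ends at $\gamma_\omega(r)$, its length is $r+O(\delta)$.

For (c), at least half of the windows satisfy
$$\int_I\|\dot\rho-\dot\gamma_\omega\|^2\le C_1\delta^2|I|,\qquad C_1:=4C_0/r .$$
The component of $\dot\gamma_\omega$ along $G_0$ increases at rate at least $\|G_0\|/2$. A straight portion of $\rho$ of length $s$ therefore contributes at least $cs^3$ to the integral. If $K$ is large, every straight portion in such a window has length at most $|I|/10$, so whole segments cover at least $4/5$ of it. One of them contains a point where $\|\dot\rho-\dot\gamma_\omega\|^2\le2C_1\delta^2$. Finally, $\dot\gamma_\omega$ varies by $O(\delta)$ over $I$. ∎

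*Proof of Lemma 4.* Start with the Farey sequence of order $Q:=\lceil\sqrt k\,\rceil$, for which $\sum q^m\le Q^{m+2}+1$. Let $p/q$ and $p'/q'$ be neighbors, in either order, with $q\le q'$. Then $|pq'-p'q|=1$ and $q+q'>Q$ [9, Ch. III]. The gap between them is thus $\Delta=1/(qq')$, and $Q/2<q'\le Q$. At most $2q$ gaps have smaller denominator $q$.

For integers $i\ge0$, the fraction $(p'+ip)/(q'+iq)$ lies in this gap at distance $1/(qD)$ from $p/q$, where $D:=q'+iq$. Consecutive fractions of this form are at most $4/Q^2$ apart.

Let $U=U_q\ge1$ be specified below. For each integer $1\le l\le U^2$, insert the fraction with the least $D\ge q'U/\sqrt l$. It has $D\le2QU/\sqrt l$, and its distance from $p/q$ lies in
$$\big[\Delta\sqrt l/U-4/Q^2,\ \Delta\sqrt l/U\big].$$
The $l$th of the resulting gaps, including the last one, is therefore at most $\Delta/(U\sqrt l)+4/Q^2$.

Gaps of length at most $8/Q^2$ contribute at most $64Q^{-4}$ to the sum of cubes, since their total length is at most one. Each other gap is at most $2\Delta/(U\sqrt l)$. Hence the sum of cubes is at most
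$$CQ^{-4}+CQ^{-3}\sum_{q\le Q}q^{-2}U_q^{-3}. \tag{6}$$
The inserted fractions add to $\sum q^m$ at most
$$\sum_{q\le Q}2q\,(2QU_q)^m\sum_{l\le U_q^2}l^{-m/2}\le CQ^m\sum_{q\le Q}q\,U_q^{\max\{m,3\}}. \tag{7}$$

If $m\le5$, take $U_q:=(Q/q)^{3/8}$. Since $\sum_{q\le Q}q^{-7/8}\le CQ^{1/8}$, (6) is $O(Q^{-4})$ and (7) is $O(Q^{m+2})=O(k^\mu)$.

If $m\ge6$, take $U_q:=(Q(1+\log Q)/q)^{1/3}$. Then (6) is again $O(Q^{-4})$, and (7) is
$$O\big(Q^{4m/3}(1+\log Q)^{m/3+1}\big)=O(k^\mu).$$
In this case also $Q^{m+2}\le Q^{4m/3}=O(k^\mu)$. ∎

*Proof of Lemma 5.* Choose $O(\theta^{-m})$ directions $v_0$ that approximate every unit vector within $\theta/10$. For each, cover $\mathcal K$ by $O(R^{-n}\theta^{-m})$ boxes of length $R$ along $v_0$ and width $\theta R$ across it. We build one chart for each box, centered at its center $x_0$ and with $t$-axis along $v_0$. Assign an arc to a chart according to its initial point and direction.

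Suppose first that $\theta=1$. It suffices to find coordinates $z$ centered at $x_0$, with identity differential there and uniform $C^2$ bounds, in which geodesics have Euclidean curvature $O(\delta/R)$ on $\|z\|\le CR$. An assigned arc then turns by $O(\delta)$, so it is a graph with the required bounds.

In the projectively flat case, take finitely many straightening charts that cover $\mathcal K$ and normalize them by affine maps. The curvature is zero.

In the Riemannian case, take normal coordinates. The Christoffel symbols are $O(\|z\|)$, and $R=\delta/R$ for $R=\delta^{1/2}$.

When $n=2$, let $\kappa$ be the Gauss curvature at $x_0$. In orthonormal normal coordinates, geodesics satisfy
$$\ddot z=-\tfrac23\kappa\big(\|\dot z\|^2z-\langle z,\dot z\rangle\dot z\big)+O(\|z\|^2).$$
For $\tilde z:=(1+\kappa\|z\|^2/3)z$ this gives $\ddot{\tilde z}=2\kappa\langle z,\dot z\rangle\dot{\tilde z}+O(\|z\|^2)$. After a linear normalization the curvature is $O(R^2)$, and $R^2=\delta/R$ for $R=\delta^{1/3}$.

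In the general case, $R=\theta^2$ and $\delta/R=\theta^3$. In Euclidean coordinates $(t,y)$ centered at $x_0$, an assigned arc solves a smooth equation $y''=f(t,y,y')$, with $t=O(\theta^2)$, $y=O(\theta^3)$ and $y'=O(\theta)$. Taylor's formula gives
$$y''=f_0+f_1t+f_2y'+H(y',y')+O(\theta^3),$$
with bounded vectors $f_0,f_1$, a bounded matrix $f_2$, and a bounded symmetric bilinear map $H$. Replace $y$ by
$$z:=y-\tfrac12f_0t^2-\tfrac16\big(f_1-\tfrac12f_2f_0\big)t^3-\tfrac12\,t\,f_2y-\tfrac12H(y,y).$$
The map $(t,y)\mapsto(t,z)$ is polynomial with bounded coefficients and has identity differential at the origin. It is therefore invertible on a fixed ball, with uniform bounds. Along the arc, $z=O(\theta^3)$ and $z'=O(\theta)$. Since $y''-f_0=O(\theta)$,
$$z''=\big[y''-f_0-f_1t-f_2y'-H(y',y')\big]-\tfrac12\,t\,f_2(y''-f_0)-H(y,y'')=O(\theta^3).\qquad∎$$
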